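\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{nosep}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\KL}[2]{KL(#1\,\|\,#2)}
\newcommand{\half}{\tfrac12}

\begin{document}
\title{CausalGAN without Divergences:\\ A Simple Proof of the Optimal Generator Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a simple proof of the theorem of Kocaoglu, Snyder, Dimakis and Vishwanath that a generator minimizes the CausalGAN criterion exactly when it reproduces every class conditional distribution of the data. Earlier arguments substitute the three optimal auxiliary networks into the loss and rearrange the result into Kullback--Leibler divergences. We show that this calculation can be skipped. The discriminator scores at least as well as a fair coin, the Anti-Labeler scores at least as well as a copy of the Labeler, and the remaining term is bounded using $s(1-s)\le 1/4$. At the minimum both comparisons are ties, and the ties identify the generated distribution. The proof covers any finite label set and needs no assumption on densities or supports.
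\end{abstract}

\section{Introduction}
A conditional generative adversarial network receives a label and should return an image distributed like the real images with that label. CausalGAN \cite{Kocaoglu2017} trains its generator with the help of three networks. The \emph{discriminator} separates real images from generated ones, the \emph{Labeler} learns to predict the labels of real images, and the \emph{Anti-Labeler} learns to predict the labels of generated images. On its own images, the generator is rewarded when the Labeler does well and penalized when the Anti-Labeler does well. The main result of \cite{Kocaoglu2017}, on which its guarantee for interventional sampling rests, is the following.

\begin{theorem}[Informal, \cite{Kocaoglu2017}]
With the three auxiliary networks at their optimum, a generator minimizes the CausalGAN loss if and only if, for each label, its output has the distribution of the real images with that label.
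\end{theorem}

As an illustration of our proof, take the label \emph{eyeglasses}. Whatever the generator does, the Anti-Labeler is free to copy the Labeler. The penalty is therefore at least as large as the reward, and we know this without computing either. The best the generator can obtain is a tie. A tie means that the best rule for detecting eyeglasses in real images is also a best rule for generated images. In the same way, the discriminator is free to toss a coin, and a tie with the coin means that real and generated images have the same distribution. Finally, an image distribution and a best labeling rule together determine the joint distribution of image and label.

This note contains the following:
\begin{itemize}
\item We prove both formal versions of the theorem, for one binary label and for many \cite[Theorems 2 and 3]{Kocaoglu2017}, by this comparison. The label terms are never evaluated and no divergence appears. The whole proof is in Sections \ref{app:lemma} and \ref{app:main}.
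\item We apply the same comparison to labelers with one output per binary label, and to networks of limited capacity, for which the closed forms used in earlier proofs are unavailable.
\end{itemize}

\section{Related Work}
\label{sec:related}
In \cite{Goodfellow2014}, the authors analyze the original GAN by computing the optimal discriminator and recognizing the resulting loss as a divergence. In \cite{Kocaoglu2017}, the authors carry out this plan for CausalGAN, using Bayes' rule and a cancellation of entropy terms. In \cite{Gong2019}, the authors study a similar pair of classifiers and express the label terms through a conditional Kullback--Leibler (KL) divergence. In \cite[Section 4.1]{Hou2022}, these terms are written as the KL divergence of the joint distributions minus that of the image distributions. This chain rule gives the simplest earlier proof that we know, and we compare with it in Section \ref{sec:comparison}.\footnote{As we recall it, the conference version \cite{Kocaoglu2018} already argues this way, for a loss without the real-data term. All theorem and equation numbers we quote are those of \cite{Kocaoglu2017}.}

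The work closest to ours in method is \cite{Liu2017}. There the authors compare with the constant discriminator $1/2$, and differentiate at it, to describe the minimizers of zero-sum GAN objectives over restricted classes. Reading a difference of scores as a nonnegative regret is standard in the theory of proper scoring rules \cite{Gneiting2007}, and Lemma \ref{lem:opt} below is a classical property of the logarithmic score \cite{Good1952}. Inequality (\ref{eq:third}) is also known: in \cite{Poole2016} its left side is identified, up to a constant, with an $f$-divergence (see also \cite{Shannon2020}). Our contribution is the observation that these elementary facts prove the CausalGAN theorem with no divergence identity. We prove each of them where it is used.

\section{Background}
\subsection{Classifiers and Scores}
Images lie in an arbitrary measurable space $\mathcal X$ and labels lie in $\{1,\dots,k\}$. One binary label is the case $k=2$, and $d$ binary labels are the case $k=2^d$. Logarithms are natural, with $\log 0=-\infty$. For a function $f\ge0$ and a measure $m$, we write $f\cdot m$ for the measure $B\mapsto\int_B f\,dm$.

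\begin{definition}
A \textbf{classifier} is a measurable map $T=(T_1,\dots,T_k)$ from $\mathcal X$ to probability vectors. Its \textbf{score} on a tuple $M=(M_1,\dots,M_k)$ of finite measures on $\mathcal X$ is
\[
S_M(T)=\sum_j\int\log T_j\,dM_j\in[-\infty,0].
\]
We call $T$ \textbf{optimal for $M$} if no classifier has a larger score.
\end{definition}

An optimal score is finite, since the uniform classifier has a finite score.

\subsection{The CausalGAN Criterion}
Let $\rho_j$ be the probability of label $j$ in the data. As in \cite{Kocaoglu2017}, the labels fed to the generator $G$ have this same distribution. Labels of probability zero enter none of the losses and are ignored. Let $p_{data}^j$ and $p_g^j$ be the distributions of real and generated images with label $j$, and put
\[
P_j=\rho_j\,p_{data}^j,\qquad Q_j=\rho_j\,p_g^j,\qquad p=\sum_jP_j,\qquad q=\sum_jQ_j .
\]
The tuples $P$ and $Q$ are the real and generated joint distributions of image and label, and $p$ and $q$ are their image marginals. Thus $Q=P$ says that $p_g^j=p_{data}^j$ for every label $j$.

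The auxiliary networks are at their optimum when:
\begin{itemize}
\item the Labeler $R$ is optimal for $P$;
\item the Anti-Labeler $A$ is optimal for $Q$;
\item the discriminator $D$, viewed as the two-class classifier $(D,1-D)$, is optimal for $(p,q)$. Its score is $V(D)=\int\log D\,dp+\int\log(1-D)\,dq$.
\end{itemize}
The theorem takes such networks as given,\footnote{This hypothesis can always be met. With $m=\sum_jM_j$ and $\pi_j=dM_j/dm$, the bound $\log s\le s-1$ gives $S_M(T)-S_M(\pi)\le\int\sum_{j:\pi_j>0}(T_j-\pi_j)\,dm\le0$ for every $T$.} and we allow any choice of them. The \emph{virtual training criterion} is the generator loss at these networks:
\begin{equation}
\label{eq:C}
C(G)=V(D)+\bigl[S_Q(A)-S_Q(R)\bigr]-\int\log D\,dq .
\end{equation}
This is equation (5) of \cite{Kocaoglu2017}, or its version for $2^d$ classes, with the terms regrouped and with $R,A$ in place of $D_{LR},D_{LG}$. Since $V(D)$ and $S_Q(A)$ are finite, $C(G)$ is a well-defined element of $(-\infty,+\infty]$.

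\medskip\noindent
\textbf{Remark:} The discriminator above is the one used in Proposition 2 of \cite{Kocaoglu2017} and in the proofs there. The objective printed in its equation (4) has an additional term. Section \ref{app:printed} shows that the conclusion also holds under that reading.

\section{Theoretical Guarantees for CausalGAN}
\subsection{CausalGAN with Any Finite Label Set}
We need one fact about classifiers: a tuple of measures can be recovered from its sum and any optimal classifier.

\begin{lemma}
\label{lem:opt}
If $T$ is optimal for $M$ and $m=\sum_jM_j$, then $M_j=T_j\cdot m$ for every $j$.
\end{lemma}
\begin{proof}
See Section \ref{app:lemma}.
\end{proof}

We then bound the three terms of (\ref{eq:C}) separately, by $-2\log2$, $0$ and $\log 2$, and obtain the main result.

\begin{theorem}[Theorems 2 and 3 of \cite{Kocaoglu2017}]
\label{thm:main}
Every generator satisfies $C(G)\ge-\log2$. Equality holds if and only if $p_g^j=p_{data}^j$ for every label $j$.
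\end{theorem}
\begin{proof}
See Section \ref{app:main}.
\end{proof}

In the nonparametric setting of \cite{Kocaoglu2017} the generator can realize the distributions $p^j_{data}$. The global minimum is therefore $-\log 2$, or $-1$ in bits, and it is attained exactly by the generators that realize them.

\subsection{Comparison with the Divergence Proof}
\label{sec:comparison}
The chain rule proof also starts from Lemma \ref{lem:opt}, in the form of explicit density ratios for $D$, $R$ and $A$. It then has three further stages. First it substitutes the three ratios into (\ref{eq:C}). Next it regroups the logarithms to obtain
\[
C(G)+\log2=\KL{p}{\tfrac{p+q}{2}}+\KL{q}{p}+\bigl[\KL{Q}{P}-\KL{q}{p}\bigr].
\]
Last it applies the nonnegativity of KL divergence together with its equality case. The cancellation of $\KL{q}{p}$ needs separate care when this quantity is infinite, as it is when the generator leaves the support of the data.

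That proof is already short, and our saving is in calculation and prerequisites more than in lines. We replace all three stages by two uses of the definition of optimality and the bound $s(1-s)\le1/4$, followed by Jensen's inequality. No identity has to be found, and the equality case of Jensen's inequality is not needed. No integrand changes sign and nothing is cancelled, so singular distributions need no separate treatment. The divergence proof does give more in one respect: it provides an exact value for $C(G)$ away from the minimum, which the theorem does not require.

\subsection{Extensions to Other Architectures}
The following two statements are not needed for Theorem \ref{thm:main}. The first concerns the labelers implemented in \cite{Kocaoglu2017}, which have one output for each of $d$ binary labels $l_1,\dots,l_d$. It recovers Proposition 3 of that paper and the consequence drawn from it. Let $P^{(i)}$ and $Q^{(i)}$ be the real and generated joint distributions of the image and $l_i$.

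\begin{proposition}
\label{prop:d}
Let $R^{(i)}$ and $A^{(i)}$ be optimal for $P^{(i)}$ and $Q^{(i)}$ respectively, and replace the bracket in (\ref{eq:C}) by $\frac1d\sum_i[S_{Q^{(i)}}(A^{(i)})-S_{Q^{(i)}}(R^{(i)})]$. Then $C(G)\ge-\log2$, with equality if and only if $Q^{(i)}=P^{(i)}$ for all $i$. If the real labels are a measurable function of the image, this condition is equivalent to $Q=P$.
\end{proposition}

The second concerns networks of limited capacity. Their optima need not be density ratios, so the divergence identity is lost, but the Anti-Labeler can still copy the Labeler.

\begin{proposition}
\label{prop:capacity}
Suppose $R$ and $A$ maximize $S_P$ and $S_Q$ over a common class of classifiers that contains the uniform one. Suppose $D$ maximizes $V$ over a class that contains the constant $1/2$ and is closed under $D\mapsto(1+t)D/(1+tD)$ for $t>-1$. Then $C(G)\ge-\log2$, with equality when $Q=P$.
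\end{proposition}

The closure condition holds for any sigmoid output with a free bias, since the map adds $\log(1+t)$ to the logit. There can now be other minimizers: if all three networks are restricted to constants, every generator attains $-\log 2$. Both propositions are proved in Section \ref{app:ext}.

\section{Conclusion}
We proved the optimal generator theorem for CausalGAN by comparing each adversary with an obvious competitor. This also explains the role of the Anti-Labeler. It turns the label loss into the regret of the Labeler on generated images, and no generator can make a regret negative.

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:opt}}
\label{app:lemma}
Fix $j$, a measurable set $B$, and $|t|<1/2$. On $B$, multiply $T_j$ by $1+t$ and then divide all coordinates by their new sum $1+tT_j$. The result is a classifier, and the score changes by
\[
M_j(B)\log(1+t)-\int_B\log(1+tT_j)\,dm
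=t\Bigl(M_j(B)-\int_BT_j\,dm\Bigr)+O(t^2),
\]
since $0\le T_j\le1$ and $m$ is finite. By optimality the change is nonpositive for both signs of $t$, so the coefficient of $t$ vanishes. \qed

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}
The discriminator could output the constant $1/2$, and the Anti-Labeler could output $R$. Hence
\begin{align}
V(D)&\ge V(\half)=-2\log2, \label{eq:coin}\\
S_Q(A)-S_Q(R)&\ge0. \label{eq:copy}
\end{align}
Let $\mu=p+q$, which has mass $2$. Lemma \ref{lem:opt} gives $q=(1-D)\cdot\mu$, so $\int D\,dq=\int D(1-D)\,d\mu\le\half$. By Jensen's inequality,
\begin{equation}
\label{eq:third}
-\int\log D\,dq\ge\log2 .
\end{equation}
The three bounds add up to $C(G)\ge-\log2$.

Suppose $C(G)=-\log2$. Then (\ref{eq:coin}) and (\ref{eq:copy}) are ties: the constant $1/2$ is an optimal discriminator, and $R$ is optimal for $Q$ as well as for $P$. By Lemma \ref{lem:opt}, the first tie gives $q=\half\mu=p$, and the second gives
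\[
Q_j=R_j\cdot q=R_j\cdot p=P_j\qquad\text{for every }j.
\]

Conversely, suppose $Q=P$. Then $A$ and $R$ maximize the same score, so (\ref{eq:copy}) is an equality. Also $(1-D)\cdot\mu=q=\half\mu$, so $D=\half$ holds $\mu$-almost everywhere, and (\ref{eq:coin}) and (\ref{eq:third}) are equalities. \qed

\subsection{Proofs of Propositions \ref{prop:d} and \ref{prop:capacity}}
\label{app:ext}
\begin{proof}[Proof of Proposition \ref{prop:d}]
Bounds (\ref{eq:coin}) and (\ref{eq:third}) are unchanged, and (\ref{eq:copy}) holds for each $i$. This gives the lower bound. The last two paragraphs of Section \ref{app:main}, applied to each $i$, give the equality condition. Now suppose that $l_i=f_i(x)$ almost surely under $P$ and that $Q^{(i)}=P^{(i)}$, for all $i$. Then $q=p$, and $l_i=f_i(x)$ almost surely under $Q$ too. So $P$ and $Q$ are both the distribution of $(x,f_1(x),\dots,f_d(x))$ with $x\sim p$. The reverse implication follows by taking marginals.
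\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:capacity}]
Bounds (\ref{eq:coin}) and (\ref{eq:copy}) hold because both competitors are allowed. The perturbation of Section \ref{app:lemma} with $B=\mathcal X$ and $j=1$ keeps $D$ in its class, so $\int D\,d(p+q)=1$. Put $a=\int D\,dq$. Then $\int D\,dp=\int(1-D)\,dq=1-a$, and Jensen's inequality gives $V(D)\le2\log(1-a)$. With (\ref{eq:coin}) this yields $a\le\half$, hence (\ref{eq:third}) and the lower bound.

If $Q=P$, then (\ref{eq:copy}) is an equality as before, and $V(D)=\int\log(D(1-D))\,dp$. The integrand is less than $-2\log2$ wherever $D\ne\half$. So (\ref{eq:coin}) forces $D=\half$ almost everywhere, and $C(G)=-\log2$.
\end{proof}

\subsection{The Discriminator Objective as Printed}
\label{app:printed}
Equation (4) of \cite{Kocaoglu2017} asks the discriminator to maximize $W(D)=V(D)-\int\log D\,dq$. Consider discriminators bounded away from $0$ and $1$, so that all integrals are finite. If $p=q$, then $W(D)=\int\log(1-D)\,dp<0$, and small constants approach the supremum $0$. If $p\ne q$, choose $B$ with $q(B)>p(B)$, and let $D=\varepsilon$ on $B$ and $D=\half$ elsewhere. Then
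\[
W(D)=(q(B)-p(B))\log(1/\varepsilon)+O(1)\longrightarrow+\infty\qquad(\varepsilon\to0).
\]
In neither case is there a maximizer, so under this reading the criterion has to be taken as $\sup_DW(D)+[S_Q(A)-S_Q(R)]$. By (\ref{eq:copy}) it is nonnegative, and it vanishes exactly when $p=q$ and (\ref{eq:copy}) is a tie. As in Section \ref{app:main}, this happens exactly when $Q=P$. The minimizers are therefore the same as in Theorem \ref{thm:main}.

\end{document}
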